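\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\osimp}{\mathring{\Delta}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\begin{center}
{\large\bf An elementary proof of generic finiteness of\\
Walrasian equilibria in open sets of economies}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
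\end{center}

\begin{abstract}
Consider a set of exchange economies whose aggregate excess demands form a Whitney open set of proper maps on the open price simplex. Castro and Gothen showed that the economies in an open and dense subset of it have finitely many equilibria. They deduced this from the genericity of maps of finite singularity type. We give short, self-contained proofs of the finiteness theorem and of the fact that maps of finite singularity type include an open and dense set of smooth proper maps in the Whitney $C^\infty$ topology. We also prove that finiteness is generic among the critical economies of the given set, provided the topology controls two derivatives; this proviso is necessary.

The proofs rest on one count. If a polynomial self-map of $\R^n$ has algebraically independent coefficients, then at any point at most $n$ of its Taylor coefficients depend algebraically on the preceding ones. No transversality theorem, stratification, measure theory or Baire category argument is used.
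\end{abstract}

\noindent{\em Keywords:} aggregate excess demand, critical economies, genericity, finite singularity type, algebraic independence

\medskip

\noindent{\em JEL classification:} C02, C62, D50

\section{Introduction}

We give a simpler proof of the main results of Castro and Gothen \cite[Theorems 4.1--4.3]{CG}. These concern economies described by an aggregate excess demand (AED), which is a proper map on the open price simplex. The first result is that finite singularity type (FST) is generic among smooth proper maps. The second is that every set of economies which is Whitney open in the space of proper maps has an open and dense subset with finitely many equilibria. The third is the counterpart of the second for critical economies.

Generic finiteness goes back to Debreu \cite{Debreu}, who applied Sard's theorem to show that almost all economies are regular; see also Mas-Colell \cite{MC}. Allen \cite{Allen} and Mas-Colell and Nachbar \cite{MCN} took the finiteness question further. Castro, Dakhlia and Gothen \cite{CDG} treated regular and critical economies on a compact set of prices by means of the theory of FST maps in du Plessis and Wall \cite{dPW}. The proofs in \cite{CG} adapt and invoke those of \cite{CDG}.

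The standard route to the density of FST maps has three stages. Tougeron's theorem \cite{Tougeron} shows that the degenerate jets form algebraic sets of arbitrarily large codimension. These sets are then stratified into manifolds. Finally, Thom's transversality theorem, which itself rests on the theorems of Sard and Baire, shows that a generic map avoids them. We replace all three stages by the Weierstrass approximation theorem and a pigeonhole argument on the coefficients of one polynomial (Proposition~\ref{prop:count}). The second result, taken alone, also has a short classical proof from Sard's theorem. That argument gives neither FST nor, by itself, the critical case. Here regularity is a one-line special case of the count.

Several ingredients are borrowed. The rank test for multiplicity in Section~\ref{sec:prelim} and the use of the map $(y_1^d,\dots,y_n^d)$ are standard; see Arnold {\em et al.}\ \cite[\S5]{AGV} and Binyamini and Novikov \cite[Lemma~1 and Proposition~5]{BN}. The idea that any finite jet can be given finite multiplicity by terms of higher order underlies Tougeron's theorem. Algebraically independent coefficients are the generic points of classical algebraic geometry \cite{Weil}. Our contribution is the count that combines these ideas, and the resulting proofs.

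Two statements in \cite{CG} need to be made precise. First, there are two versions of the Whitney $C^\infty$ topology. We prove that the smooth proper FST maps are open and dense in the finer one, and contain an open and dense set in both. In the coarser one they need not be open. Second, the theorem on critical economies in \cite{CG} assumes a set of critical economies that is open among all proper maps, and such a set turns out to be empty. We therefore prove the stronger statement in which openness and density are relative to the critical economies of an open set. It holds for the $C^m$ topologies with $m\geq2$ and fails for $m=1$.

Section~\ref{sec:prelim} fixes notation and recalls multiplicity. Section~\ref{sec:poly} contains the count and the approximation argument. The three theorems are proved in Section~\ref{sec:finite}, with the same numbers as in \cite{CG}, and some comments close the paper.

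\section{Preliminaries and multiplicity}
\label{sec:prelim}

There are $\ell\geq2$ goods, and we put $n=\ell-1$. The first $n$ prices identify the open simplex $\osimp=\{p\in\R^\ell_{++}:\sum p_i=1\}$ with an open subset of $\R^n$. For $1\leq k\leq\infty$, let $C^k$ be the space of maps $\osimp\to\R^n$ of class $C^k$ and let $C^k_\pr$ be the subspace of proper maps. Smooth means $C^\infty$.

As in \cite{CG}, the set of economies is the set $\cZ^*\subset C^k_\pr$ of those proper maps which are AEDs. Nothing about $\cZ^*$ will be used beyond this inclusion. The equilibria of $z$ are its zeros. The economy is \emph{critical} if $Dz$ is singular at some equilibrium, and \emph{regular} otherwise.

Write $\norm{f}_{s,C}$ for the maximum over a compact set $C$ of the derivatives of $f$ of order at most $s$. We use the Whitney $C^m$ topology, where $1\leq m\leq k$. A basic neighbourhood of $f$ is
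\[
\{g:\ \norm{g-f}_{m_\alpha,C_\alpha}<\varepsilon_\alpha\text{ for all }\alpha\},
\]
where $(C_\alpha)$ is a locally finite family of compact subsets of $\osimp$, the $\varepsilon_\alpha$ are positive and the $m_\alpha\leq m$ are integers. For $m=\infty$ one may require the $m_\alpha$ to be bounded, or not. The second choice gives the finer, or \emph{very strong}, topology. Our statements hold for both choices unless one is specified. Two facts follow from the definition.
\begin{itemize}
\item[(W1)] $C^k_\pr$ is open in $C^k$, since a continuous map at bounded distance from a proper map is proper. So small perturbations preserve properness.
\item[(W2)] Take an open condition on the value and derivatives of a map up to a finite order $s\leq m$. The maps satisfying it at every point of a given closed subset of $\osimp$ form an open set. Indeed, the closed set is a locally finite union of compact sets, and on each of these the condition holds with a positive margin.
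\end{itemize}

Let $\cE$ be the ring of germs at $0$ of smooth functions of $y=(y_1,\dots,y_n)$. If $f$ is smooth near $x$, let $J\subset\cE$ be the ideal generated by the components of $f(x+y)-f(x)$. The \emph{multiplicity} of $f$ at $x$ is $\mu(f,x)=\dim_\R\cE/J\geq1$. A smooth map is \emph{FST} if its multiplicity is finite at every point. As in \cite{CG}, this is a condition on each germ. Since source and target have the same dimension, it is equivalent to the usual condition of finite contact codimension \cite[\S2]{Wall}.

Multiplicity can be tested on Taylor polynomials. Let $s\geq1$, let $f$ be of class $C^s$ near $x$, and let $Q=(Q_1,\dots,Q_n)$ be the Taylor polynomial of degree $s$ of $f(x+y)-f(x)$. In $\R[y]$ consider the ideals $I=(Q_1,\dots,Q_n)$ and $\mm=(y_1,\dots,y_n)$. We say that $f$ satisfies $(M_s)$ at $x$ if
\begin{equation}
\dim_\R\R[y]/(I+\mm^{s+1})\leq s. \tag{$M_s$}
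\end{equation}
Thus $(M_1)$ says that $Df(x)$ is invertible. In general, the quotient is the cokernel of the linear map $(a_1,\dots,a_n)\mapsto\sum a_iQ_i$ on polynomials modulo $\mm^{s+1}$. In the monomial bases, each entry of its matrix is zero or a coefficient of $Q$, and $(M_s)$ is a lower bound on the rank. Hence \emph{$(M_s)$ holds if and only if at least one of a fixed list of minors is non-zero, each minor being an integer polynomial in the coefficients of $Q$}. In particular, $(M_s)$ is an open condition.

\begin{lemma}
\label{lem:mult}
\begin{itemize}
\item[(a)] If $f$ is of class $C^s$ and satisfies $(M_s)$ at $x$, then $x$ is isolated in $f^{-1}(f(x))$.
\item[(b)] If $f$ is smooth near $x$, then $(M_s)$ holds at $x$ if and only if $\mu(f,x)\leq s$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume $(M_s)$. The chain $\R[y]\supset I+\mm\supset\dots\supset I+\mm^{s+1}$ has $s+1$ steps and total codimension at most $s$. So $\mm^j\subset I+\mm^{j+1}$ for some $j\leq s$, and multiplication by $\mm^{s-j}$ gives
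\begin{equation}
\label{eq:incl}
\mm^s\subset I+\mm^{s+1}.
\end{equation}

(a) Suppose that $f(x+y)=f(x)$ along a sequence of non-zero $y\to0$. Along it, $Q(y)=o(|y|^s)$ by Taylor's formula. Then \eqref{eq:incl} gives $y_i^s=o(|y|^s)$ for every $i$, which is absurd.

(b) By Taylor's formula the quotient in $(M_s)$ is $\cE/(J+\mm^{s+1}\cE)$, whose dimension is at most $\mu(f,x)$. So $\mu(f,x)\leq s$ implies $(M_s)$. Conversely, \eqref{eq:incl} gives $\mm^s\cE\subset J+\mm^{s+1}\cE$. By Nakayama's lemma $\mm^s\cE\subset J$, so the quotient is $\cE/J$ itself.
\end{proof}

\section{Passing to polynomials}
\label{sec:poly}

Define integers, depending only on $n$, by
\[
d_0=1,\qquad d_{i+1}=(d_i)^n+1,\qquad r=(d_n)^n .
\]
They are chosen so that the $n+1$ intervals $[d_i,(d_i)^n]$, $0\leq i\leq n$, are disjoint and lie in $[1,r]$.

Call a polynomial map $P\colon\R^n\to\R^n$ \emph{free} if it has degree $D\geq r$ and its coefficients, one for each component and each monomial of degree at most $D$, are algebraically independent over $\Q$.

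\begin{proposition}
\label{prop:count}
If $P$ is free, then $\mu(P,x)\leq r$ for every $x\in\R^n$, and $\mu(P,x)=1$ whenever $P(x)=0$.
\end{proposition}

\begin{proof}
Let $N$ be the number of coefficients of $P$. List the $N$ coefficients of $T(y)=P(x+y)$ in order of increasing degree. Call one of them \emph{dependent} if it is algebraic over the field generated by its predecessors. The number of those which are not dependent is the transcendence degree over $\Q$ of the field $F$ generated by the whole list. Since $P(y)=T(y-x)$, the field $F(x_1,\dots,x_n)$ contains the $N$ coefficients of $P$. So $F$ has transcendence degree at least $N-n$. In other words,
\begin{center}
\emph{at most $n$ coefficients of $T$ are dependent.}
\end{center}
Therefore one of our $n+1$ intervals, say $[d,s]$ with $s=d^n$, contains the degree of no dependent coefficient. If $P(x)=0$, the $n$ constant terms are dependent, so no other coefficient is, and we can take $d=s=1$. By Lemma~\ref{lem:mult}(b), it remains to show that $P$ satisfies $(M_s)$ at $x$.

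Consider the map $R$ with components
\[
R_i(y)=y_i^d+\bigl(\text{the terms of $T_i$ of degrees }1,\dots,d-1\bigr).
\]
Modulo $R_i$, a monomial divisible by $y_i^d$ is a combination of monomials of lower degree. So $\R[y]/(R_1,\dots,R_n)$ is spanned by the $d^n=s$ monomials with all exponents less than $d$. Thus $R$ satisfies $(M_s)$ at $0$, and one of the minors is non-zero at $R$.

In this minor, fix the coefficients of degrees $1,\dots,d-1$ at the values that $R$ and $T$ share. What remains is a non-zero polynomial in the coefficients of degrees $d,\dots,s$, defined over the field generated by the coefficients of $T$ of degree less than $d$. The coefficients of $T$ of degrees $d,\dots,s$ are algebraically independent over that field, because none of them is dependent. Hence the minor is non-zero at $T$.
\end{proof}

We now insert free polynomials into a given map. We use the Weierstrass theorem in the following form \cite[\S1.6]{Narasimhan}: if $f$ is of class $C^s$ on an open set containing the compact set $L$, with $s$ finite, then there are polynomial maps $P$ with $\norm{P-f}_{s,L}$ arbitrarily small.

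\begin{lemma}
\label{lem:insert}
Let $(V_j)$ be a locally finite family of disjoint open subsets of $\osimp$, and let $K_j\subset V_j$ be compact. Every neighbourhood of $f\in C^k$ contains a map $g$ which equals a free polynomial map near each $K_j$, equals $f$ outside $\bigcup V_j$, and is smooth wherever $f$ is.
\end{lemma}

\begin{proof}
Choose smooth functions $\chi_j$, equal to $1$ near $K_j$, with compact supports $L_j\subset V_j$. Put
\[
g=f+\sum_j\chi_j\,(P_j-f).
\]
Each $L_j$ meets only finitely many of the sets $C_\alpha$ defining a basic neighbourhood, and conversely. So $g$ lies in that neighbourhood as soon as each $\norm{P_j-f}_{s_j,L_j}$ is small enough, for suitable finite $s_j\leq m$. The Weierstrass theorem supplies such polynomial maps $P_j$. To make $P_j$ free, fix $D\geq\max(r,\deg P_j)$ and move its coefficients of degree at most $D$ slightly, one at a time. Each need only avoid the countably many numbers that are algebraic over the field generated by those already chosen.
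\end{proof}

\begin{corollary}
\label{cor:zeros}
Let $f\in C^k_\pr$ and let $S$ be a finite, possibly empty, set of isolated zeros of $f$. Every neighbourhood of $f$ contains a map $g$ which equals $f$ near $S$ and which, at each zero outside $S$, is locally smooth and has multiplicity~$1$.
\end{corollary}

\begin{proof}
The set $Z=f^{-1}(0)\setminus S$ is compact. Choose disjoint open sets $B\supset S$ and $V\supset Z$, and a compact set $K\subset V$ with $Z\subset\operatorname{int}K$. The map $f$ has no zero on the closed set $\osimp\setminus(B\cup\operatorname{int}K)$. By (W2) we may shrink the neighbourhood so that none of its members has one. Apply Lemma~\ref{lem:insert} to $K\subset V$. On $B$ we have $g=f$, with zero set $S$. All other zeros of $g$ lie in $K$, where Proposition~\ref{prop:count} applies.
\end{proof}

\section{Finiteness of equilibria}
\label{sec:finite}

Recall that $1\leq m\leq k\leq\infty$ and that $r$ depends only on the number of goods.

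\begin{theorem}
\label{thm:FST}
\begin{itemize}
\item[(a)] The smooth proper maps of multiplicity at most $r$ at every point are dense in $C^k_\pr$. In particular, so are the smooth proper FST maps.
\item[(b)] If $m\geq r$, the maps satisfying $(M_r)$ at every point form an open and dense subset of $C^k_\pr$. For $k=\infty$ they are the maps of multiplicity at most $r$, and so are FST.
\item[(c)] In the very strong topology, the set of all FST maps in $C^\infty_\pr$ is open and dense.
\end{itemize}
\end{theorem}

\begin{proof}
The function $\rho(p)=1/(p_1\cdots p_\ell)$ is proper on $\osimp$. For integers $j\geq0$ put
\[
K_j=\rho^{-1}\bigl([j,j+1]\bigr),\qquad V_j=\rho^{-1}\bigl((j-\tfrac12,\,j+\tfrac32)\bigr).
\]
The $K_j$ cover $\osimp$. Lemma~\ref{lem:insert} applies to the family with $j$ even, and also to the family with $j$ odd.

(a) Applying the lemma to the two families in turn shows that smooth maps are dense. We may therefore assume $k=m=\infty$. Let $\cN\subset C^\infty_\pr$ be open and non-empty. By the lemma and Proposition~\ref{prop:count}, some member of $\cN$ satisfies $(M_r)$ on the closed set $\bigcup K_{2j}$. By (W2), the members of $\cN$ that do so form an open set. Applying the lemma to the odd family, we find in this open set a map that satisfies $(M_r)$ on $\bigcup K_{2j+1}$ too. By Lemma~\ref{lem:mult}(b), its multiplicity is at most $r$ everywhere.

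(b) Openness is (W2). The rest follows from (a) and Lemma~\ref{lem:mult}(b).

(c) Density follows from (a). Let $f$ be FST. By Lemma~\ref{lem:mult}(b) and the openness of $(M_s)$, the multiplicity of $f$ is locally bounded. So $f$ satisfies some $(M_{s_j})$ throughout $K_j$. The same then holds for every $g$ with $\norm{g-f}_{s_j,K_j}$ small enough. These requirements, one for each $j$, define a very strong neighbourhood of $f$ consisting of FST maps.
\end{proof}

For finite $s\leq m$, let $\cG_s$ be the set of maps in $C^k_\pr$ that satisfy $(M_s)$ at each of their zeros. It is open, by (W2) applied to the condition ``$f(x)\neq0$ or $(M_s)$ holds at $x$''. Each member of $\cG_s$ has finitely many zeros, since its zero set is compact by properness and discrete by Lemma~\ref{lem:mult}(a).

\begin{theorem}
\label{thm:finite}
Let $\cZ'\subset\cZ^*$ be open in $C^k_\pr$. Then $\cZ'$ has an open and dense subset in which every economy has finitely many equilibria.
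\end{theorem}

\begin{proof}
Take $\cZ'\cap\cG_1$, the set of regular economies in $\cZ'$. It is dense by Corollary~\ref{cor:zeros} with $S=\emptyset$.
\end{proof}

This includes \cite[Theorem~4.3]{CG} as literally stated, where $\cZ'$ consists of critical economies, and it shows that such a $\cZ'$ is empty. The next theorem is the relative form of that result.

\begin{theorem}
\label{thm:critical}
Assume $m\geq2$. Let $\cZ'\subset\cZ^*$ be open in $C^k_\pr$, and give the set $\cZ'_\crit$ of its critical economies the subspace topology. Then $\cZ'_\crit$ has an open and dense subset in which every economy has finitely many equilibria.
\end{theorem}

\begin{proof}
Take $\cZ'_\crit\cap\cG_2$; only density needs proof. Let $z\in\cZ'_\crit$, let $\cN\subset\cZ'$ be an open neighbourhood of $z$ in $C^k_\pr$, and let $p$ be an equilibrium with $Dz(p)$ singular. Choose affine coordinates $y$ centred at $p$, and linear coordinates in the target, in which $Dz(p)$ is diagonal with entries $0$ or $1$ and last entry $0$. Such changes do not affect $(M_2)$. Let $\chi$ be a smooth function with compact support, equal to $1$ near $p$, and put
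\[
f=z+t\chi\cdot(y_1,\dots,y_{n-1},y_n^2).
\]
For small $t>0$ we have $f\in\cN$, and $p$ is still a singular zero of $f$.

Let $Q$ be the Taylor polynomial of degree $2$ of $f$ at $p$. For $i<n$, the linear part of $Q_i$ is a non-zero multiple of $y_i$. The last component $Q_n$ is a quadratic form in which $y_n^2$ has non-zero coefficient, again for small $t>0$. Work modulo $I+\mm^3$. The products $y_jQ_i$ give $y_iy_j\equiv0$ for $i<n$ and all $j$. Then $Q_n$ gives $y_n^2\equiv0$, and then $Q_i$ gives $y_i\equiv0$ for $i<n$. So the quotient is spanned by $1$ and $y_n$, and $f$ satisfies $(M_2)$ at $p$.

By Lemma~\ref{lem:mult}(a), $p$ is an isolated zero of $f$. Corollary~\ref{cor:zeros} with $S=\{p\}$ now gives $g\in\cN$ which equals $f$ near $p$ and has multiplicity $1$ at its other zeros. This $g$ is critical, and it lies in $\cG_2$ by Lemma~\ref{lem:mult}(b).
\end{proof}

\begin{remark}
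The hypotheses on the topology in Theorems~\ref{thm:critical} and~\ref{thm:FST}(c) cannot be dropped. Replace a $C^s$ map near a point by its Taylor polynomial of degree $s$, using a cut-off $\chi(y/\delta)$. By Taylor's formula and the Leibniz rule, the change tends to $0$ in the $C^s$ norm as $\delta\to0$.

With $s=1$, at a singular equilibrium, this produces a critical map that vanishes on a segment. So for $m=1$ the economies with a continuum of equilibria are dense in $\cZ'_\crit$.

Next take $\ell=2$ and a proper FST function whose critical points have unbounded multiplicities. For any $s$, the same operation at a point of multiplicity greater than $s$ makes the function constant on an interval. So the FST maps are not open when the orders $m_\alpha$ are required to be bounded. Finally, for finite $k$ no non-empty set of smooth maps is open in $C^k_\pr$, and Theorem~\ref{thm:FST}(b) is the substitute.
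\end{remark}

\section{Final remarks}

The three theorems have a common source. A price vector has $n$ degrees of freedom, so it can create at most $n$ algebraic dependences among the Taylor coefficients of a free polynomial. At an equilibrium, market clearing uses all of them, and the equilibrium is regular. At any other price they cannot reach all of $n+1$ disjoint ranges of degrees, and the multiplicity is bounded. We have made no effort to keep the bound $r$ small. It does not enter the differentiability required in Theorems~\ref{thm:finite} and~\ref{thm:critical}.

Like the results of \cite{CG}, those two theorems assume a set of economies that is open in $C^k_\pr$. The question raised there, whether $\cZ^*$ itself is open, is not addressed here.

\end{document}
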